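# Randomly Rotated Monotone Variational Inequalities Are Solved by Polylogarithmically Many Linearizations

Claude

*Autonomous unpublished manuscript*

We study variational inequalities over an arbitrary closed convex set whose function is $f(x)+\rho A^T(Ax-b-\beta\mathbf 1)_+$, where $f$ is Lipschitzian, $\beta\ge0$ is a scalar, and $A$ has $m$ rows. The only randomness assumed is that the law of $(A,b)$ is invariant under orthogonal transformations from the left. For strongly monotone $f$ we give an algorithm which, with high probability, reaches accuracy $\varepsilon$ after polylog$(m\kappa/\varepsilon)$ subproblems in which the nonsmooth term is replaced by an affine one. Here $\kappa$ bounds the data and the conditioning. The same count holds for the Karush–Kuhn–Tucker residual when $f$ is merely monotone and $Ax\le b+\beta\mathbf 1$ is a constraint, provided there is a primal-dual solution of norm at most $\kappa$. In particular, after a random rotation, any monotone linear complementarity problem that has such a solution is solved to residual $\varepsilon$ by polylogarithmically many linear systems.

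## 1. INTRODUCTION

Let $K\subseteq R^n$ be nonempty, closed, and convex. The problem VI$(K,F)$ asks for $x\in K$ with $(x'-x)^TF(x)\ge0$ for all $x'\in K$. We consider the nonsmooth function
$$F(x)=f(x)+\rho A^T(Ax-b-\beta\mathbf 1)_+ ,\tag{1}$$
where $f$ is monotone and Lipschitzian, $A\in R^{m\times n}$, $\beta\ge0$, and $\mathbf 1$ is the vector of ones. We also consider the limit $\rho=\infty$, which imposes the constraints $Ax\le b+\beta\mathbf 1$.

Jiang and Qi [10] solve nonsmooth problems through linearized variational inequalities. Their Newton method is locally superlinear when $F$ is semismooth with positive definite generalized Jacobians. Their splitting method is locally linear when the smooth part of $F$ dominates the rest. In their Remark 4.1 they observe that constraints destroy positive definiteness of the Karush–Kuhn–Tucker (KKT) system, and they ask whether positive semidefinite, nonsingular Jacobians would suffice.

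For the Newton method they do not. If $K=R\times R_+$ and $F(x)=(x_1^3+x_2,\,1-x_1)$, then $\nabla F(0)$ is skew and nonsingular, but the method sends $(a,0)$ to $(2a/3,0)$ for small $a\neq0$. Later work has weakened the local hypotheses in other ways [7, 9, 12]. We address the global question behind these results: how many linearizations are needed without a good starting point or a useful modulus of positive definiteness?

For monotone linear complementarity problems (LCPs), the classical worst-case answer is of order $\sqrt m\log(1/\varepsilon)$ [11]; see [15] for recent work. The published average-case and smoothed bounds known to us, for pivoting [20] and for interior-point methods [1, 4, 8, 21], are also polynomial in the dimension. Better behavior is suggested by a heuristic analysis [17] and by the average curvature of the central path [3].

We show that a single random rotation of $(A,b)$ brings the count down to polylog$(m\kappa/\varepsilon)$, where $\kappa$ bounds the data and the conditioning. The set $K$, the function $f$, the dimension $n$, and the singular values of $A$ are otherwise arbitrary. No semismoothness, strict complementarity, or constraint nondegeneracy is assumed. Each subproblem keeps $K$ and $f$, so it is a linearized variational inequality when $f$ is affine, and a linear system when also $K=R^n$. Since $\kappa$ enters only through its logarithm, the result extends to positive semidefinite KKT systems with a solution of norm at most $\kappa$.

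The proof has two ingredients. First, a linear combination of the primal and dual solutions has a uniformly distributed direction, up to a polynomial factor in probability (Theorem 3.1). The combination is the one used in vector approximate message passing [19], where it is asymptotically Gaussian; see also [6]. Our estimate is nonasymptotic and applies to very rare events. Its proof is a Kac–Rice argument with the determinant average of finite free convolution [16].

Second, we replace the kink by a polygon whose pieces have areas inversely proportional to the numbers of rows that lie on them. Symmetry then makes the solution stable in the maximum norm, and the splitting method of [10] moves from one polygon to the next. This borrows the ideas of successive splittings [18] and of weighted paths [13].

Section 2 gives the model and the splitting iteration. Section 3 contains the probabilistic estimates, and Section 4 the algorithms and the main theorem.

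## 2. PRELIMINARY RESULTS

ASSUMPTION 2.1. For a known $\kappa\ge2$:

(a) $f$ is $\kappa$-Lipschitzian and strongly monotone with modulus $1/\kappa$, and a point $x_0\in K$ is known with $\|x_0\|,\|f(x_0)\|\le\kappa$;

(b) $1/\kappa\le\rho\le\kappa$, $0\le\beta\le\kappa$, and $\|A\|,\|b\|\le\kappa$;

(c) $K,f,\rho,\beta$ are deterministic, and $(RA,Rb)$ has the law of $(A,b)$ for every orthogonal $R$.

By conditioning, we may assume that $(A,b)=(OA_0,Ob_0)$, with $A_0,b_0$ fixed and $O$ Haar distributed on the orthogonal group. A *subproblem* is VI$(K,f+A^T(DA\,\cdot+r))$, with $D\ge0$ diagonal and $r\in R^m$.

Fix $\varepsilon\in(0,1)$ and put
$$\ell=\max\{\ell_0,\log(m\kappa/\varepsilon)\},\qquad L=\ell^2,$$
where $\ell_0$ is a large absolute constant, chosen last. The letters $C,c$ denote positive absolute constants. We write $a\lesssim a'$ for $a\le L^Ca'$. A quantity is *moderate* if it is at most $e^{C\ell}$. Thus a moderate multiple of $e^{-cL}$ is again of the form $e^{-cL}$. Scalar functions act on vectors componentwise.

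Let $X(u)$ solve VI$(K,f+A^Tu)$, and define
$$Y(u)=AX(u)-b-u/\rho,\qquad \operatorname{res}(u)=\|\min\{u,\beta\mathbf 1-Y(u)\}\|.$$
One evaluation of $Y$ costs one subproblem.

PROPOSITION 2.1. (a) *$-Y$ is strongly monotone with modulus $1/\kappa$ and is $\kappa^4$-Lipschitzian, and $\|Y(0)\|\le\kappa^4$. Moreover, $Y(u)=OY_0(O^Tu)$ for a fixed map $Y_0$.*

(b) *The function* res *has a unique zero $u^*$, and $x^*=X(u^*)$ solves* VI$(K,F)$. *If* $\operatorname{res}(u)\le\varepsilon_1:=\varepsilon/\kappa^8$, *then $\|u-u^*\|\le\varepsilon$ and $\|X(u)-x^*\|\le\varepsilon$.*

*Proof.* Adding the inequalities that define $X(u)$ and $X(u')$ gives
$$(u-u')^TA(X(u)-X(u'))\le-\|X(u)-X(u')\|^2/\kappa.$$
So $X$ is $\kappa^2$-Lipschitzian. Also $\|X(0)-x_0\|\le\kappa^2$, and $X(u)$ depends on $O$ only through $O^Tu$. This gives (a).

The equation $\operatorname{res}(u)=0$ is equivalent to $u=\rho(AX(u)-b-\beta\mathbf 1)_+$. It is a strongly monotone complementarity problem, so $\|u-u^*\|\le\kappa(1+\kappa^4)\operatorname{res}(u)$ by the standard error bound [5, Theorem 2.3.3]. This gives (b). Q.E.D.

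If $\gamma:R\to R$ is increasing and bi-Lipschitzian, then $\gamma(u)=Y(u)$ has a unique solution $u$, and
$$\|u'-u\|\le\kappa\|\gamma(u')-Y(u')\|\quad\text{for all }u'.\tag{2}$$
With $\varphi=(\gamma+\mathrm{id}/\rho)^{-1}$, we have $u=\varphi(A\bar x-b)$, where $\bar x$ solves VI$(K,f+A^T\varphi(A\,\cdot-b))$. The next result is the argument of [10, Theorem 4.2] in a weighted norm.

PROPOSITION 2.2. *Let $\varphi=(\varphi_1,\dots,\varphi_m)$, where the difference quotients of $\varphi_i$ lie in $[d_i,D_i]\subseteq[0,\rho]$ and $D_i+\kappa^{-3}\le\Lambda(d_i+\kappa^{-3})$. Let $\bar x$ solve* VI$(K,f+A^T\varphi(A\,\cdot-b))$, *and let $x_{k+1}$ solve the subproblem with function*
$$f(x)+A^T\big(\varphi(Ax_k-b)+DA(x-x_k)\big),\qquad D=\operatorname{diag}(D_i).\tag{3}$$
*Then $\|A(x_k-\bar x)\|\le\kappa^3(1-1/\Lambda)^k\|A(x_0-\bar x)\|$.*

*Proof.* Put $e_k=A(x_k-\bar x)$ and write $\varphi(Ax_k-b)-\varphi(A\bar x-b)=Se_k$, with $S$ diagonal and $d_i\le S_{ii}\le D_i$. Adding the two variational inequalities and using $\|e_{k+1}\|\le\kappa\|x_{k+1}-\bar x\|$, we get
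$$e_{k+1}^T(D+\kappa^{-3}I)e_{k+1}\le e_{k+1}^T(D-S)e_k.$$
Since $0\le D-S\le(1-1/\Lambda)(D+\kappa^{-3}I)$, the error contracts by $1-1/\Lambda$ in the norm defined by $D+\kappa^{-3}I$. Q.E.D.

PROPOSITION 2.3 [2]. *Let $Q\subset R^d$ be compact and convex, and let $\Psi:[0,1]\times Q\to Q$ be continuous. Then $\{(t,z):\Psi(t,z)=z\}$ contains a connected set that meets both $\{0\}\times Q$ and $\{1\}\times Q$.*

## 3. DISTRIBUTION AND STABILITY OF SOLUTIONS

Throughout this section $m\ge L^{20}$.

THEOREM 3.1. *Let $\mathcal R\ni0$ be a cone whose complement has normalized spherical measure at most $\nu$. Let $\gamma$ be a fixed increasing function. Suppose that $|\gamma(0)|$, the Lipschitz constants of $\gamma$ and $\gamma^{-1}$, and $1/\omega$ are moderate, where $\omega>0$. Let $y=\gamma(u)=Y(u)$. Then, with probability at least $1-e^{C\ell}\nu$, there is a moderate $\tau\ge0$ with*
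$$\operatorname{dist}(y+\tau u,\mathcal R)\le\omega .$$

*Proof.* We bound the probability that $\operatorname{dist}(y+\tau u,\mathcal R)>\omega$ for all $\tau\in[0,\bar\tau]$, where the moderate number $\bar\tau$ is fixed below. On this event $\|y\|>\omega$. If also $\|u\|\le\omega/\kappa^4$, then $Y(0)=OY_0(0)\notin\mathcal R$, which has probability at most $\nu$. So we may assume that $\|y\|$, $\|u\|$, and their reciprocals are moderate.

For $0\le k\le m$ put $p_k=(k+\frac12)/(m+1)$. Solving a quadratic equation gives a unique pair $\tau,\tau'>0$ with
$$\tau/(\tau+\tau')=p_k,\qquad (y+\tau u)^T(y-\tau'u)=0.\tag{4}$$
These numbers and their reciprocals are moderate. Take $\bar\tau$ well above the resulting bound.

Convolve $\gamma$ and $Y_0$ with smooth radial kernels of radius $e^{-C\ell}$. This preserves the monotonicity and Lipschitz constants, and gives the derivatives moderate Lipschitz constants. By (2), for large $C$ the solution moves so little that the distances above still exceed $\omega/2$. We work with the smoothed problem.

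*Choice of $k$.* Let $W=\operatorname{diag}\gamma'(u)$ and $N=-\nabla Y(u)$. Write $e_k$ for the sum of the principal minors of order $k$. All principal minors of $W$ and $N$ are positive. For Haar distributed $R$, expansion in principal minors gives
$$\mathbb E\det(W+RNR^T)=\sum_{k=0}^m e_k(N)\,e_{m-k}(W)\Big/\binom mk .$$
Let $k$ index the largest term, and take $\tau,\tau'$ from (4). We have
$$\tau^ke_{m-k}(W)\le\det(W+\tau I),\qquad \tau'^{\,m-k}e_k(N)\le\det(N+\tau'I).$$
Also $\binom mkp_k^k(1-p_k)^{m-k}\ge1/(m+1)$, because $k$ is the mode of this binomial law. Hence
$$\bar{\mathcal J}:=\frac{(\tau+\tau')^m\,\mathbb E\det(W+RNR^T)}{\det(W+\tau I)\det(N+\tau'I)}\le(m+1)^2.\tag{5}$$

*Change of variables.* For a given pair $(\tau,\tau')$, define maps $\psi$ and $\mathcal N$ on $R^m$ by
$$\psi(\gamma(w)+\tau w)=\gamma(w)-\tau'w,\qquad \mathcal N(Y(w')-\tau'w')=Y(w')+\tau w'.$$
The map $\psi$ is deterministic, and $\mathcal N(z)=O\mathcal N_0(O^Tz)$ with $\mathcal N_0$ fixed. Both have moderate Lipschitz constants.

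Put $\Phi(h)=h-\mathcal N(\psi(h))$. The equation $\Phi(h)=p$ is equivalent to
$$\gamma(w)-Y\big(w-p/(\tau+\tau')\big)=\tau'p/(\tau+\tau'),\qquad h=\gamma(w)+\tau w.$$
So $\Phi$ is a bijection whose inverse has a moderate Lipschitz constant, and its zero is $h^\circ=y+\tau u$. With $W=\operatorname{diag}\gamma'(w)$ and $N=-\nabla Y(w')$, the identity
$$(N+\tau'I)(W+\tau I)+(\tau I-N)(W-\tau'I)=(\tau+\tau')(W+N)$$
shows that the Jacobian determinant of $\Phi$ is
$$\mathcal J(h)=\frac{(\tau+\tau')^m\det(W+N)}{\det(W+\tau I)\det(N+\tau'I)}.$$
Define $\bar{\mathcal J}(h)$ from these $W,N$ as in (5).

Choose $\omega_1$, a mesh for $(\tau,\tau')$, and $\delta$, in this order, each of the form $e^{-C\ell}$ and sufficiently small. Round $(\tau,\tau')$ to the mesh. There are moderately many rounded pairs, so it suffices to treat a fixed one.

If $\|\psi(h^\circ)\|\le\omega_1$, then $\mathcal N(0)$ is within $\omega/4$ of $h^\circ$. Thus $O\mathcal N_0(0)\notin\mathcal R$, which has probability at most $\nu$.

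Otherwise, (4), (5), and the moderate Lipschitz bounds show that every $h$ with $\|\Phi(h)\|\le\delta$ satisfies $\bar{\mathcal J}(h)\le2(m+1)^2$ and lies in the deterministic set
$$\mathcal H=\{h\notin\mathcal R:\ \omega/4\le\|h\|\le e^{C\ell},\ \psi(h)\ne0,\ |\cos\angle(h,\psi(h))|\le1/m\}.$$
The integral of $\mathcal J$ over $\{\|\Phi\|\le\delta\}$ is the volume of the ball $B_\delta$. The probability of this case is therefore at most$$\frac1{\operatorname{vol}B_\delta}\int_{\mathcal H}\mathbb E\big[\mathcal J(h);\ \|\Phi(h)\|\le\delta,\ \bar{\mathcal J}(h)\le2(m+1)^2\big]\,dh.\tag{6}$$

*The integrand.* Fix $h\in\mathcal H$, put $z=\psi(h)$, and condition on $O^Tz$ and $\mathcal N(z)$. This determines $\Phi(h)$, $\bar{\mathcal J}(h)$, and $O^TNO$. It leaves $O$ uniform on a coset of the subgroup that fixes a subspace of dimension at most two pointwise.

A Haar matrix is the product of at most two reflections and a Haar element of this subgroup. The reflections change $W+N$ by a matrix of rank at most four. Since $\|W+N\|$ and $\|(W+N)^{-1}\|$ are moderate, they change the determinant by a moderate factor. So the conditional expectation of $\mathcal J(h)$ is at most $e^{C\ell}\bar{\mathcal J}(h)$.

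Given $O^Tz$ alone, $\mathcal N(z)$ is uniform on an $(m-2)$-sphere centered on the line through $0$ and $z$, in a hyperplane orthogonal to $z$. If this sphere comes within $\delta$ of $h$, the angle condition makes its radius at least $(1-1/m)\|h\|$. By convexity, its part within $\delta$ of $h$ has area at most that of an $(m-2)$-sphere of radius $\delta$. Hence $\|\Phi(h)\|\le\delta$ has conditional probability at most $e(\delta/\|h\|)^{m-2}$.

In polar coordinates, (6) is now at most $e^{C\ell}\delta^{-2}\nu\int_0^{e^{C\ell}}r\,dr$, which is a moderate multiple of $\nu$. Q.E.D.

We next construct the polygons. Put
$$\lambda=L^{-10},\qquad T=10\ell,\qquad J=L^2.$$
The parameter $\theta=(\log\sigma,\log U,\log\mu)$ ranges over the box $\Theta$ given by $\sigma,U\in[a_0,a_1]$ and $\mu\in[\mu_0,\mu_1]$. The numbers $\mu_1,a_1,1/\mu_0,1/a_0$ have the form $e^{C\ell}$ and are chosen in this order, each sufficiently large. Everything below also makes sense within distance one of $\Theta$.

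Let $t=\min\{\beta/\sigma,T\}$. We use the scaled coordinates
$$s=t-y/\sigma,\qquad v=u/U .$$
For $s,v>0$ define
$$\Omega(s,v)=1+m(s+v)e^{-(t-s)_+^2/2}.$$
This will estimate the number of rows near $(s,v)$. Let $\bar E$ be the value of $sv\,\Omega$ at $(t+\lambda,\lambda/2)$, so that $\lambda^2/2\le\bar E\le m$. Put
$$E=\min\{\mu/(1+\sigma U),\,\bar E\}.$$

On the curve $sv\,\Omega(s,v)=E$, take points $(s_j,v_j)$, $0\le j\le J$, equally spaced in $\log(v/s)$, with $s_0=t+\lambda$ and $v_J=\lambda$. Then $v_0\le\lambda/2$, with equality if $E=\bar E$. Let $(s(\xi),v(\xi))$, $\xi\in R$, interpolate these points linearly, with point $j$ at $\xi=j$, and extend the two end segments to half-lines.

The *pieces* are $P_1=(-\infty,1)$, $P_j=[j-1,j)$ for $1<j<J$, and $P_J=[J-1,\infty)$. Write
$$\Delta s_j=s_{j-1}-s_j,\qquad \Delta v_j=v_j-v_{j-1},\qquad \Omega_j=\Omega(s_j,v_j).$$
In the coordinates $(u,y)$ the polygon is the graph of an increasing function $\gamma_\theta$. Let $y(\theta)=\gamma_\theta(u(\theta))=Y(u(\theta))$, and let $\xi_i(\theta)$ be the position of row $i$ on the polygon.

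LEMMA 3.1. (a) *For $k\in\{j-1,j\}$,*
$$L^{-4}\le\Delta s_j/s_k\le C\ell^{-3},\qquad L^{-3}\le\Delta v_j/v_k\le C\ell^{-3}.$$
*Also $\Omega_j/\Omega_{j-1}=1+O(\ell^{-3})$, and $\log s_j,\log v_j,\log\Omega_j$ have Lipschitz constants $\lesssim1$ in $\theta$.*

(b) *On $[j-1,j]$ we have $sv\le4E/\Omega_j$. For $\xi<0$, $sv>0$ implies $\xi\ge-L^3$ and $sv\le2L^4E/\Omega_0$. For $\xi>J$, it implies $\xi\le J+L^4$ and $sv\le2L^4E/\Omega_J$.*

(c) *$\|y(\theta)\|$ and $\|u(\theta)\|$ have a moderate bound that does not depend on $a_0,a_1,\mu_0$. The maps $y,u,\xi$ have moderate Lipschitz constants.*

*Proof.* The derivatives of $\log(sv\,\Omega)$ with respect to $\log s$, $\log v$, and $t$ lie in $[1,2+25L]$, $[1,2]$, and $[-T,T]$, respectively. Along the curve, with $\zeta=\log(v/s)$, it follows that
$$\frac1{30L}\le-\frac{d\log s}{d\zeta}\le1,\qquad \frac13\le\frac{d\log v}{d\zeta}\le1 .$$
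The total range of $\zeta$ thus lies between $\log2$ and $3\log(\lambda/v_0)\le C\ell$. These bounds and implicit differentiation give (a), and (b) follows from (a).

By (b), the polygon has a point with $0\le\sigma s=Uv\le L^3\sqrt\mu$. Also $0\le\sigma t\le\kappa$. Applying (2) to the corresponding multiple of $\mathbf 1$ gives the first claim of (c). The second follows from (2) and (a). Q.E.D.

The scales $\sigma,U$ must be matched to the solution. Let $q>1/7$ be the probability that a standard normal variable is below $-1$. Write $y_{(q)}$ for the $\lceil qm\rceil$th smallest component of $y$, and put
$$\hat\sigma(\theta)=\max\{-y_{(q)},\ \|y\|_\infty/(5\ell)\},\qquad \hat U(\theta)=\|u\|_\infty .$$
Choose $a_1$ above the bound of Lemma 3.1(c). Call $\theta$ a *fixed point* if
$$\sigma=\max\{\hat\sigma,a_0\},\qquad U=\max\{\hat U,a_0\}.$$
Call a fixed point *balanced* if $\sigma=\hat\sigma$, $U=\hat U$, and $v_0<\lambda^3$. At every fixed point,
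$$|y_i|\le5\ell\sigma,\qquad |v(\xi_i)|\le1,\qquad\text{and hence}\qquad |\xi_i|\lesssim1 .\tag{7}$$

Let $\mathcal G$ be the set of $g\in R^m$ such that $\|g\|_\infty\le\ell$ and, for every interval $I$ with standard normal measure $p_I$,
$$\big|\#\{i:g_i\in I\}-mp_I\big|\le mp_I/L+L^4 .$$
Bernstein's inequality, applied to the intervals whose endpoints are quantiles of order $k/m$, shows that $\mathcal G$ has Gaussian measure at least $1-e^{-cL}$.

Apply Theorem 3.1 to the cone generated by $\mathcal G$, with $\omega=a_0/(10m^2)$, at every point of a net of $\Theta$ of mesh $e^{-C\ell}$. By Lemma 3.1(c), the following event has probability at least $1-e^{-cL}$:

(G) For every $\theta$ there are $\tau,r\ge0$ and $g\in\mathcal G$ with $\|(y+\tau u)/\sigma-rg\|_\infty\le m^{-2}$.

LEMMA 3.2. *Suppose that* (G) *holds and $\theta$ is balanced. Then*

(a) *$\#\{i:\xi_i\in P_j\}\lesssim\Omega_j$ for all $j$;*

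(b) *for some $\Lambda_0\lesssim1$, if $\Omega_j\ge\Lambda_0$, then every subinterval of $[j-1,j]$ of length $1/10$ contains at least $\Omega_j/\Lambda_0$ of the $\xi_i$;*

(c) *$\mu\ne\mu_1$.*

*Proof.* Put $\chi=\tau U/\sigma$ and $H=(y+\tau u)/\sigma$. Then $H_i=t-s(\xi_i)+\chi v(\xi_i)$ is an increasing function of $\xi_i$.

We first show that $r$ is close to one. A row with $\xi_i<0$ has $|\xi_i|\le15\ell L^4/\lambda$ by (7). Since $v_0<\lambda^3$, all rows with $\xi_i\le J$ therefore have $|v(\xi_i)|\le\lambda$. A row with $|v(\xi_i)|=1$ shows that $\chi\le r\ell+6\ell$.

As $g_{(q)}=-1+O(1/L)$ and $H_i\ge y_i/\sigma-\chi\lambda$ for all $i$, we obtain
$$r(1-C/L)\le1+\chi\lambda+m^{-2}.$$
Hence $r\le1+C/L$ and $\chi\le8\ell$.

For $\xi_i\le J$ we now have $|y_i/\sigma-H_i|\le8\ell\lambda$, and for $\xi_i>J$ we have $-\lambda\le y_i/\sigma\le H_i$. Thus $\|y\|_\infty<5\ell\sigma$, which forces $y_{(q)}=-\sigma$. The rows with $y_i\le-\sigma$ have $\xi_i<0$, so $H_{(q)}\le-1+8\ell\lambda$. Therefore $r=1+O(1/L)$.

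It follows that $\|H\|_\infty\le2\ell$ and, for every interval $I\subseteq[-12\ell,12\ell]$,
$$cm\int_Ie^{-x^2/2}dx-L^5\ \le\ \#\{i:H_i\in I\}\ \le\ Cm\int_Ie^{-x^2/2}dx+L^5.\tag{8}$$
The interval $[j-1,j]$ corresponds to an $H$-interval of length $\Delta s_j+\chi\Delta v_j$. On it, $e^{-x^2/2}$ is within a constant factor of $e^{-(t-s_j)_+^2/2}$.

(a) By (8), $[j-1,j]$ holds at most $L^6\Omega_j$ rows. The half-line $\xi<0$ holds at most $m\le\Omega_0/\lambda$ rows. The half-line $\xi>J$ holds at most $Cme^{-(t-s_J)_+^2/2}+L^5\lesssim\Omega_J$ rows.

(b) If $\chi\ge\lambda$ or $s_j\ge\lambda^4$, then $s_j+v_j\lesssim\Delta s_j+\chi\Delta v_j$, and (8) gives the claim. Otherwise $s_J<\lambda^4$ and $\chi<\lambda$. By (7), every row has $\xi_i\le J+L^3/\lambda$, so $s(\xi_i)\ge-\lambda$ and $H_i\le t+2\lambda$. The lower bound in (8), applied just above $t+2\lambda$, gives $me^{-t^2/2}\lesssim1$. Then $\Omega_j\lesssim1$, and the claim is vacuous for a suitable $\Lambda_0$.

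(c) Suppose $\mu=\mu_1$. Since $v_0<\lambda/2$, we have $E=\mu_1/(1+\sigma U)\le m$. Hence $1+\|y\|\|u\|\ge\mu_1/m$. By Proposition 2.1(a), both norms exceed any prescribed moderate bound once $\mu_1$ is large enough. Then (7) gives $t\le\lambda$, and
$$\sigma U\sum_is(\xi_i)v(\xi_i)=(\sigma t\mathbf 1-y)^Tu\ge\|u\|^2/\kappa-(\kappa^4+\kappa\sqrt m)\|u\|>0 .$$

We show that this sum is in fact negative. By Lemma 3.1(b), the rows with $\xi_i\in[0,J]$ contribute at most $4JL^6E$. Any other row with a positive product has $|H_i|\le L^6\lambda$, so there are at most $L^7m\lambda$ such rows. Each contributes at most $4L^4E/(m\lambda)$. The positive terms thus total at most $L^{12}E$.

On the other hand, at least $m/7$ rows have $s(\xi_i)\ge1$. Since $s_0\le2\lambda$, they have $\xi_i\le-1/(4\lambda)$, and therefore
$$v(\xi_i)\le-v_0=-E/(s_0\Omega_0)\le-E/(8m\lambda^2).$$
These rows contribute at most $-L^{20}E/56$, a contradiction. Q.E.D.

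PROPOSITION 3.1. *There is $\eta>0$ with $1/\eta\lesssim1$ such that the following holds with probability at least $1-e^{-cL}$. If $\theta^*$ is balanced and $\|\theta-\theta^*\|_\infty\le\eta$, then*
$$\|\xi(\theta)-\xi(\theta^*)\|_\infty\le1/20,$$
*and at $\theta$ every row satisfies*
$$|\xi_i|\lesssim1,\qquad\text{and}\qquad s(\xi_i)\ge1\ \text{ if }t=T.\tag{9}$$

*Proof.* A dot denotes the derivative with respect to one coordinate of $\theta$.

*Symmetry.* A *pattern* $\pi$ assigns a piece to every row. Let $\xi^\pi(\theta)$ solve the problem in which each row is constrained to the whole line through its assigned piece. The true solution has pattern $\pi$ exactly when every $\xi_i^\pi(\theta)$ lies in its assigned piece.

Let $R$ be orthogonal and block diagonal with respect to the classes of $\pi$, and let it fix the indicator vector of each class. Replacing $O$ by $RO$ replaces the function $\xi^\pi(\cdot)$ by $R\xi^\pi(\cdot)$.

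Fix $\theta$, and set $\dot\xi^\pi=0$ where this derivative does not exist. For each class $B$, decompose
$$\dot\xi^\pi_B=\alpha\mathbf 1+\alpha'\xi^\pi_B+w,\qquad w\perp\mathbf 1,\ \xi^\pi_B.\tag{10}$$
Given $\xi^\pi(\theta)$, the law of $w$ is invariant under all rotations of the orthogonal complement of $\mathbf 1$ and $\xi^\pi_B$. By concentration on the sphere, with conditional probability at least $1-2me^{-L/2}$ every class satisfies
$$\|w\|_\infty\le2\ell\|w\|/\sqrt{|B|}.\tag{11}$$
The events that the true solution has pattern $\pi$ are disjoint and are determined by $\xi^\pi(\theta)$. So (11) holds for the true pattern with the same probability.

For every $O$ and almost every $\theta$, the knots and $\xi$ are differentiable, and $\dot\xi_i=0$ whenever $\xi_i$ is an integer. At such a point the true solution satisfies the equations of its pattern to first order. Strong monotonicity then gives $\dot\xi=\dot\xi^\pi$.

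By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-cL}$ the relations (10) and (11) hold for $\xi$, in all three coordinate directions, outside a set $\mathcal B$ of parameters of volume at most $e^{-L/4}$. Assume this and (G).

*The derivative near a balanced point.* Suppose that $\|\theta-\theta^*\|_\infty\le2\eta$ and $\|\xi(\theta)-\xi(\theta^*)\|_\infty\le1/20$. If $\eta$ is a small enough power of $1/L$, then each $\Omega_j$ differs from its value at $\theta^*$ by at most a factor two, and $t$ and each $s(\xi_i)$ differ by less than one. So (9) follows from (7).

Lemma 3.2(a) remains valid at $\theta$. If $\Omega_j\ge2\Lambda_0$, then $[j-1,j)$ contains two groups of at least $\Omega_j/(2\Lambda_0)$ rows each, at distance at least $1/2$ from one another. These are the rows that were in $[j-0.9,j-0.8]$ and $[j-0.2,j-0.1]$ at $\theta^*$.

Let $\theta\notin\mathcal B$. For a row on piece $j=j(i)$, Lemma 3.1(a) and (9) give
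$$\dot y_i=\sigma\Delta s_j(\dot\xi_i+p_i),\qquad \dot u_i=U\Delta v_j(\dot\xi_i+p_i'),\qquad |p_i|,|p_i'|\lesssim1 .$$
Here $\sigma t$ is constant when $t<T$. When $t=T$, its derivative is at most $T\sigma\lesssim\sigma\Delta s_j$, by (9).

Monotonicity gives $\dot y^T\dot u\le0$. Since $E/\Omega_j\lesssim\Delta s_j\Delta v_j\le E/\Omega_j$, we obtain
$$\sum_i\frac{\dot\xi_i^2}{\Omega_{j(i)}}\lesssim\sum_i\frac1{\Omega_{j(i)}}\lesssim1 .$$
Thus the class $B$ of rows on piece $j$ satisfies $\|\dot\xi_B\|^2\lesssim\Omega_j$.

If $\Omega_j<2\Lambda_0$, this already gives $\|\dot\xi_B\|_\infty\lesssim1$. Otherwise $\Omega_j\lesssim|B|$, and (11) gives $\|w\|_\infty\lesssim1$. The affine part of (10) also has squared norm $\lesssim\Omega_j$, so it is $\lesssim1$ in absolute value at some row of each of the two groups. As the groups are separated and $|\xi_i|\lesssim1$, it is $\lesssim1$ on all of $B$.

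In all cases $\|\dot\xi\|_\infty\le\Lambda_1$, where $\Lambda_1\lesssim1$ does not depend on $\eta$.

*Integration.* Take also $\eta\le1/(1000\Lambda_1)$, and let $\|\theta-\theta^*\|_\infty\le\eta$. Average over translations of length at most $e^{-C\ell}$. Some translate of the segment $[\theta^*,\theta]$ meets $\mathcal B$ in a set of length at most $e^{-L/5}$.

On that set we use the moderate Lipschitz constant of $\xi$. Elsewhere we use $\Lambda_1$, for as long as $\xi$ stays within $1/20$ of $\xi(\theta^*)$. For large $C$, the total change, including that caused by the translation, is less than $1/40$. So $\xi$ never leaves this range. Q.E.D.

## 4. CONVERGENCE OF ITERATIVE METHODS

Divide $\Theta$ into equal boxes, called *cells*, with sides between $\eta/2$ and $\eta$. Their vertices are the *nodes*, and there are $\lesssim1$ of them. Two nodes are *neighbors* if they belong to a common cell.

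Let $\varphi_\theta=(\gamma_\theta+\mathrm{id}/\rho)^{-1}$. Its slope on piece $j$ is
$$d_j=\big(\sigma\Delta s_j/(U\Delta v_j)+1/\rho\big)^{-1}.$$
Let $\Lambda$ be a sufficiently large fixed power of $L$.

ALGORITHM 1 (attempt at a node $\theta$ with a guess $\xi^0$).

Step 1. For each row $i$, let $P_j$ contain $\xi^0_i$. Take the longest run of consecutive pieces $k$ around $j$ on which $d_k+\kappa^{-3}$ is within a factor $\Lambda$ of $d_j+\kappa^{-3}$. Let $\varphi_i$ equal $\varphi_\theta$ on this run, and extend its end segments affinely.

Step 2. Perform $\lceil\Lambda^2L\rceil$ iterations (3) from $x_0$. If $x$ is the result, put $u=\varphi_\theta(Ax-b)$.

Step 3. If $\|\gamma_\theta(u)-Y(u)\|\le e^{-L/2}$, declare the node *solved*, and store $u$ and its positions on the polygon.

If each $\xi_i(\theta)$ lies in the run chosen for row $i$, then truncation does not change the solution, and the attempt succeeds by Proposition 2.2. By Lemma 3.1(a), adjacent slopes differ by a factor $\lesssim1$. So the attempt succeeds whenever $\|\xi^0-\xi(\theta)\|_\infty\le1$. By (2), the data stored at a solved node have error at most $e^{-L/3}$.

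ALGORITHM 2.

Step 1. Attempt every node with the guess $\xi^0=0$.

Step 2. While some solved node has not been processed, process it: attempt each of its unsolved neighbors, using its stored positions as the guess.

Step 3. Among the stored vectors, $0$, and $Y^{-1}(0)$, choose the vector $u$ with the least $\operatorname{res}(u)$. Return $u$ and $X(u)$.

The vector $Y^{-1}(0)$ is obtained from one subproblem with $D=\rho I$.

THEOREM 4.1. *Under Assumption* 2.1, *there is a deterministic algorithm that solves at most $\ell^C$ subproblems and, with probability at least $1-e^{-c\ell^2}$, returns $x,u$ with*
$$\|x-x^*\|\le\varepsilon,\qquad\|u-u^*\|\le\varepsilon .$$
*Here $\ell=\max\{\ell_0,\log(m\kappa/\varepsilon)\}$, and $C,c,\ell_0$ are absolute constants. For $m\ge\ell^{40}$, Algorithm* 2 *has this property.*

*Proof.* By Proposition 2.1(b), it suffices to find $u$ with $\operatorname{res}(u)\le\varepsilon_1$.

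If $m<L^{20}$, use the ellipsoid method in $u$, as in [14]. At a center with a negative component, cut with that constraint. At a center $u\ge0$ with $\operatorname{res}(u)>\varepsilon_1$, cut with $\beta\mathbf 1-Y(u)$. Since
$$(\beta\mathbf 1-Y(u))^T(u^*-u)\le-\|u-u^*\|^2/\kappa,$$
these cuts keep all nonnegative points within $e^{-C\ell}$ of $u^*$. The method therefore stops after $O(m^2\ell)$ evaluations of $Y$.

Now let $m\ge L^{20}$. Algorithm 2 makes at most 27 attempts per node, which gives the count. If $\|Y(0)\|\le\varepsilon_1$, then $\operatorname{res}(0)\le\varepsilon_1$. So assume that $\|Y(0)\|>\varepsilon_1$, that (G) holds, and that the conclusion of Proposition 3.1 holds.

Call a cell *easy* if, at each of its nodes, all the numbers $d_j+\kappa^{-3}$ are within a factor $\Lambda$ of one another. The nodes of an easy cell are solved in Step 1.

We claim that a cell containing a fixed point $\theta^*$ that is not balanced is easy. If $v_0\ge\lambda^3$ at $\theta^*$, then at the nodes of the cell the range of $\log(v/s)$ is at most $C\log L$, and the claim follows from Lemma 3.1(a).

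Otherwise one of $\sigma,U$ equals $a_0$. Since $\|y\|+\kappa^4\|u\|>\varepsilon_1$, (7) gives $\max\{\sigma,U\}\ge e^{-C\ell}$. Also $e^{-C\ell}\le\Delta s_j/\Delta v_j\le e^{C\ell}$. Neither bound depends on $a_0$. For small $a_0$, at each node of the cell either all $d_j\le\kappa^{-3}$ or all $d_j\in[\rho/2,\rho]$. This proves the claim.

If a cell contains a balanced point, Proposition 3.1 shows that the position vectors at its nodes are within $1/10$ of one another. Thus, in every cell that contains a fixed point, all nodes are eventually solved if one of them is.

By Proposition 2.3, a connected set of fixed points joins the face $\mu=\mu_1$ to the face $\mu=\mu_0$. Any two cells that meet this set are linked by a chain of such cells in which consecutive cells share a node. By Lemma 3.2(c), a fixed point on the face $\mu=\mu_1$ is not balanced, so its cell is easy. Hence all nodes of a cell containing some fixed point $\theta^*$ with $\mu=\mu_0$ are solved.

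It remains to bound the residual. Consider any $\theta$ that satisfies (9) and has $\mu\le e\mu_0$. Then $v_0,s_J\le E/\lambda$, and $E\le e\mu_0$. By Lemma 3.1, each row satisfies one of
$$|s(\xi_i)|\lesssim\sqrt E\ \text{ and }\ v(\xi_i)\ge0,\qquad\text{or}\qquad |v(\xi_i)|\lesssim\sqrt E\ \text{ and }\ s(\xi_i)\ge0 .$$
If $t<T$, then $\beta-y_i=\sigma s(\xi_i)$. If $t=T$, then $\beta-y_i\ge\sigma s(\xi_i)$, and the second alternative holds by (9). Therefore
$$\operatorname{res}(u(\theta))\lesssim a_1\sqrt{m\mu_0},$$
and this residual is at most $\varepsilon_1/2$ for small $\mu_0$.

If $\theta^*$ is balanced, the estimate applies to the solved nodes of its cell, and their stored vectors have residual at most $\varepsilon_1$.

If $\theta^*$ is not balanced, the estimate applies to $\theta^*$ itself, by (7). Since $v_0<\lambda^3$ there, either $U=a_0$ or $\sigma=a_0$. By (7), $u(\theta^*)$ is then within $5\ell\kappa\sqrt m\,a_0$ of $0$ or of $Y^{-1}(0)$. For small $a_0$, that candidate has residual at most $\varepsilon_1$. Q.E.D.

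We now remove positive definiteness. The KKT system for $f$ on $\{x\in K:Ax\le b+\beta\mathbf 1\}$ is VI$(Z,G)$, where
$$Z=K\times R^m_+,\qquad G(x,u)=\big(f(x)+A^Tu,\ b+\beta\mathbf 1-Ax\big).$$

COROLLARY 4.1. *Let Assumption* 2.1 *hold, except that $f$ is merely monotone and $\rho$ is absent. Put $\alpha=\varepsilon/(4\kappa)$. With $\ell^C$ subproblems for $f+\alpha I$, one can compute a point $z$ with the following property. Outside an event of probability $e^{-c\ell^2}$, if* VI$(Z,G)$ *has a solution of norm at most $\kappa$, then*
$$\|z-\operatorname{Proj}_Z(z-G(z))\|\le\varepsilon .$$

*Proof.* Apply Theorem 4.1 to $f+\alpha I$, with $\rho=1/\alpha$, with $\kappa$ replaced by $1/\alpha$, and with accuracy $\varepsilon/(10\kappa)$. The exact pair $z_\alpha=(x^*,u^*)$ solves VI$(Z,G+\alpha I)$. If $\bar z$ solves VI$(Z,G)$, monotonicity gives $z_\alpha^T(z_\alpha-\bar z)\le0$, so $\|z_\alpha\|\le\|\bar z\|\le\kappa$. The residual at $z_\alpha$ is therefore at most $\alpha\kappa=\varepsilon/4$, and the residual is $3\kappa$-Lipschitzian. Q.E.D.

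COROLLARY 4.2. *Let $M\in R^{m\times m}$ be any positive semidefinite matrix, not necessarily symmetric, and let $\|M\|,\|d\|\le\kappa$. Let $O$ be Haar distributed, and put $M'=OMO^T$ and $d'=Od$. From $M',d'$ one can compute a vector $z$ by solving $\ell^C$ linear systems, such that, outside an event of probability $e^{-c\ell^2}$,*
$$\|\min\{z,M'z+d'\}\|\le\varepsilon$$
*whenever the LCP with data $M',d'$ has a solution of norm at most $\kappa$.*

*Proof.* Use Corollary 4.1 with $K=R^m$, $f(x)=Mx+d$, $A=-O$, $b=0$, and $\beta=0$. Replace $\kappa$ by $\kappa^4$ to bound the multiplier, and $\varepsilon$ by $\varepsilon/2$. In the variable $z=Ox$, each subproblem is a linear system with matrix $M'+\alpha I+D$, so $O$ need not be known. Q.E.D.

*Remark* 4.1. Corollary 4.1 covers linear and convex quadratic programs with an arbitrary objective and with constraints $Ax\le\mathbf 1$ or $Ax\le b$, where the entries of $A$ and $b$ are independent centered Gaussians. One conditions on the rotation-invariant event $\|A\|,\|b\|\le\kappa$. The ratio $m/n$ is unrestricted.

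*Remark* 4.2. For nonlinear $f$, the subproblems retain $f$. If $f$ has modulus $a$ and Lipschitz constant $\bar a$, each of them can be solved by the splitting method of [10], with $f(x)$ replaced by $f(x_k)+(\bar a^2/a)(x-x_k)$. This iteration contracts by $(1-a^2/\bar a^2)^{1/2}$ and needs no differentiability. The dependence on $\bar a/a$ is then polynomial.

*Remark* 4.3. We count subproblems solved in exact arithmetic. The exponent $C$ is large, and Algorithm 2 is not proposed for practical use. The results concern one kink per row, with a right-hand side whose nonrandom part is a nonnegative multiple of $\mathbf 1$. They give no bound for the standard central path or for the undamped Newton method. Theorem 3.1 holds for general increasing $\gamma$, but we have not proved Theorem 4.1 with a general monotone function in place of $(\cdot)_+$.
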